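\documentclass[11pt]{article}

\usepackage{amssymb,amsmath}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{hyp}{Hypothesis}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1}\ }{\hfill$\Box$\par\medskip}

\newcommand{\loss}{\operatorname{Loss}}
\newcommand{\up}{\operatorname{Up}}
\newcommand{\down}{\operatorname{Down}}
\newcommand{\won}{\operatorname{Won}}
\newcommand{\lost}{\operatorname{Lost}}

\title{How Much Stability Does It Take to Guarantee a Hierarchical Clustering?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{meila20} obtains data-dependent guarantees for hierarchical clustering under the loss of \citet{dasgupta}, and leaves open when such guarantees are informative. This paper determines how stable a tree on $n$ points must be, in the sense of Bilu and Linial, for its optimality to be verifiable in polynomial time. For balanced trees a constant factor of stability suffices, and the guarantee comes from a Linear Program. For arbitrary trees the threshold is $2^{\Theta(\sqrt{\log n})}$. Above it we find the optimal tree and certify it. Below it, under a planted dense subgraph hypothesis, no efficient method can always certify even that the good trees are near the given one. Under the same hypothesis, no constant factor of stability suffices to find the optimal tree.
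\end{abstract}

\section{Introduction}
A hierarchical clustering algorithm returns a tree whether or not the data support one. \citet{dasgupta} made it possible to compare trees, by defining a loss in terms of pairwise similarities. Minimizing this loss is NP-hard. The approximation algorithms of \citet{roy} and \citet{charikar} control the loss of their output, but not its distance from the optimal tree. \citet{meila20} bounds this distance after the fact, with the {\em Sublevel Set (SS)} method of \citet{meila18}. Given a tree $X$, a Linear Program (LP) returns an {\em optimality interval (OI)}, a radius $\epsilon$ around $X$ that contains every tree at least as good as $X$.

An OI is always valid, but it may be too large to say anything. The question studied here is the converse one. If the data do have one clearly best tree, can this be verified efficiently? Following \citet{bilu}, we call a tree {\em $\gamma$-stable} if it remains the unique optimum when each similarity is multiplied by an arbitrary factor between $1$ and $\gamma$. \citet{charikar} asked whether such trees can be recovered exactly.

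\begin{theorem}[Informal]\label{thm:informal} Suppose that $n$ points have a $\gamma$-stable tree $X$.
\begin{enumerate}
\item If the splits of $X$ are balanced and $\gamma$ exceeds a constant, then one LP finds $X$, and the corresponding SS problem returns $\epsilon=0$.
\item If $\gamma\geq 2^{8\lceil\sqrt{\log n}\rceil}$, then $X$ can be found and proved optimal in polynomial time, whatever its shape.
\item Under a planted dense subgraph hypothesis, there is a $c>0$ such that for $\gamma=2^{c\sqrt{\log n}}$ no polynomial time method can always prove $X$ optimal, or give it an OI below a fixed fraction of the largest possible distance.
\item Under the same hypothesis, for no constant $\gamma$ can $X$ always be found in polynomial time, even without a proof of optimality.
\end{enumerate}
\end{theorem}
The four parts are Theorems \ref{thm:lp}--\ref{thm:search}. The main result is the threshold given by parts 2 and 3. Theorem \ref{thm:cert} also contains a weaker, but still super-polylogarithmic, lower bound under a worst-case assumption.

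Flat clustering needs far less stability. Convex relaxations are exact for Max Cut when $\gamma$ is of order $\sqrt{\log n}\log\log n$ \citep{mmv}, and $\gamma=2$ is enough to solve Multiway Cut, $k$-means and $k$-median \citep{amm}. For Dasgupta's loss, the closest exact results assume that the similarities come from an ultrametric \citep{cohen}, or more generally that a single tree is optimal on every triple of points \citep{wang}. Stable instances need not have either property, and we know of no earlier bounds for them. Algorithms that certify their answer on stable instances were introduced by \citet{mmv}, and \citet{angelidakis} used a planted problem to prove hardness of stable instances of Independent Set.

The threshold has a short explanation. In a stable tree, the average similarity across a split grows by a factor $\gamma$ at each level. A split therefore interacts only with the $O(\log n/\log\gamma)$ levels below it, which contain $n^{O(1/\log\gamma)}$ clusters. If $\gamma$ exceeds a fixed power of this number, a greedy argument works (Section \ref{sec:general}). If $\gamma$ is a small power of it, an unbalanced tree can hide a densest subgraph problem among these clusters (Section \ref{sec:limits}). The two regimes meet at $\log^2\gamma\approx\log n$.

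\section{Preliminaries and stable hierarchical clusterings}
\label{sec:prelim}
\paragraph{The loss and two distances}
Let $S$ be a symmetric matrix of non-negative rational similarities between $n\geq3$ points, and let $S(A,B)=\sum_{i\in A,j\in B}S_{ij}$. Logarithms are in base 2. A {\em tree} is a rooted binary tree whose leaves are the points. Its {\em clusters} are the leaf sets of its nodes. Denote by $u_X(i,j)$ the size of the smallest cluster of $X$ that contains $i$ and $j$, and set
\begin{gather*}
\loss(S,X)=\sum_{i<j}S_{ij}u_X(i,j),\\
d_H(X,Y)=\sum_{i<j}|u_X(i,j)-u_Y(i,j)|,\qquad
d_S(X,Y)=\sum_{i<j}S_{ij}|u_X(i,j)-u_Y(i,j)|.
\end{gather*}
Here $d_H$ is the Matrix Hamming distance of \citet{meila20}, with levels indexed by cluster size and each pair counted once. It never exceeds $n^3/2$.

\paragraph{Stability}
A tree $X$ is {\em $\gamma$-stable} if it is the unique minimizer of $\loss(S',\cdot)$ for every symmetric $S'$ with $S\leq S'\leq\gamma S$ entrywise. We call such an $S'$ a {\em perturbation}. Write $d_S(X,Y)=\up(Y)+\down(Y)$, where $\up$ collects the pairs with $u_Y>u_X$ and $\down$ those with $u_Y<u_X$. The perturbation most favorable to $Y$ multiplies exactly the latter pairs by $\gamma$. Hence $X$ is $\gamma$-stable if and only if
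\begin{equation}\label{eq:stable}
\up(Y)>\gamma\down(Y)\quad\text{for all }Y\neq X.
\end{equation}
The {\em density} of a cluster $D$ with children $A,B$ is $\rho(D)=S(A,B)/(|A||B|)$.

\begin{prop}\label{prop:growth} Let $X$ be $\gamma$-stable, and let $D$ be a cluster of $X$ with children $A,B$.
\begin{enumerate}
\item[(a)] For all $U\subseteq A$, $\;\gamma\,S(U,B)\,|A\setminus U|\leq|D|\,S(U,A\setminus U)$.
\item[(b)] If $|A|\geq2$, then $\rho(A)>\gamma\rho(D)$. In particular $\rho(A)>0$.
\end{enumerate}
\end{prop}
\begin{pf}
Assume $\emptyset\neq U\neq A$, as otherwise (a) is trivial. Replace the subtree on $D$ by $((U,B),A\setminus U)$, using on each of the three sets the tree induced by $X$. For pairs between $U$ and $B$, $u$ falls by $|A\setminus U|$. It rises only for pairs between $U$ and $A\setminus U$, by at most $|D|$. So \eqref{eq:stable} gives (a). When $U$ is a child of $A$ the rise is exactly $|B|$, and \eqref{eq:stable} gives $\rho(A)>\gamma S(U,B)/(|U||B|)$. A weighted average over the two children of $A$ gives (b).
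\end{pf}

\paragraph{Triples}
A tree $Y$ {\em displays} the triple $ij|k$ if one of its clusters contains $i,j$ but not $k$. Let $y_{ij|k}=y_{ji|k}$ be the indicator of this event. Then $u_Y(i,j)=n-\sum_ky_{ij|k}$, which extends $\loss(S,\cdot)$ to fractional vectors $y$. For a cluster $D$ of a fixed tree $X$, with children $A,B$, define
\[
\won_D(y)=\sum_{i\in A,j\in B}\ \sum_{k\in D\setminus\{i,j\}}S_{ij}y_{ij|k},\qquad
\lost_D(y)=\sum_{i\in A,j\in B}\ \sum_{k\notin D}S_{ij}(1-y_{ij|k}).
\]
Let $\won$ and $\lost$ be their sums over $D$, so that
\begin{equation}\label{eq:diff}
\loss(S,y)-\loss(S,X)=\lost(y)-\won(y).
\end{equation}
For trees we have $\up\leq\lost$ and $\down\leq\won$. Both of our certificates prove that $\won\leq\lost/2$. By \eqref{eq:diff}, this implies
\begin{equation}\label{eq:sharp}
d_S(X,Y)\leq3\,\bigl(\loss(S,Y)-\loss(S,X)\bigr)\quad\text{for all trees }Y.
\end{equation}
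Thus a certificate for $X$ also gives every other tree an OI in $d_S$, equal to six times its excess loss.

\section{Sublevel Set method for balanced trees}
\label{sec:ss}
We relax trees in the triple variables, which \citet{gilpin} used in an integer program. Let ${\cal P}$ be the polytope defined, for distinct $i,j,k,l$, by
\[
y_{ij|k}\geq0,\qquad y_{ij|k}+y_{ik|j}+y_{jk|i}=1,\qquad y_{ij|l}+y_{jk|l}-y_{ik|l}\leq1.
\]
Every tree lies in ${\cal P}$ and displays exactly $\binom n3$ triples. So all trees have the same norm, which is the property the SS method needs. For a tree $X$ with triple vector $x$, consider
\[
\text{(SS)}\qquad\delta=\min_{y\in{\cal P}}\ \langle x,y\rangle\quad\text{s.t.}\quad\loss(S,y)\leq\loss(S,X).
\]
For a tree $Y$ we have $d_H(X,Y)\leq\|x-y\|_1=2(\binom n3-\langle x,y\rangle)$. Therefore $\epsilon=2(\binom n3-\delta)$ is an OI for $X$, on any data.

A tree is {\em $\beta$-balanced} if each child of each cluster $D$ has at least $\beta|D|$ points.

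\begin{prop}\label{prop:metric} Let $X$ be $\beta$-balanced and $\gamma$-stable, with $\gamma\geq24/\beta$. For each cluster $D$ with children $A,B$, and each pseudometric $\phi$ on $A$,
\[
\sum_{i\in A}\sum_{k\in A}S(i,B)\,\phi(i,k)\leq\frac{6|D|}{\gamma}\sum_{\{i,k\}\subseteq A}S_{ik}\,\phi(i,k).
\]
\end{prop}
\begin{pf}
Let $a=|A|$, and let $r$ be the leaf reached from $A$ by always moving to the larger child, with ties broken in a fixed way. We show by induction on $a$ that for all $U\subseteq A\setminus\{r\}$,
\begin{equation}\label{eq:rooted}
f(U):=a\,S(U,B)+|U|\,S(A,B)\leq\frac{6|D|}{\gamma}\,S(U,A\setminus U).
\end{equation}
If $|U|\leq2a/3$, then $f(U)\leq5\,S(U,B)|A\setminus U|+S(A\setminus U,B)|U|$. Proposition \ref{prop:growth}(a), applied to $U$ and to $A\setminus U$, gives \eqref{eq:rooted}.

If $|U|>2a/3$, then $a\geq 2$. Let $A'\ni r$ and $B'$ be the children of $A$. We have $|U\cap A'|\geq a/6$ and $|A'||B'|\geq\beta a^2/2$. The induction hypothesis for $U\cap A'$, followed by Proposition \ref{prop:growth}(b), gives
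\[
\frac6\gamma S(U,A\setminus U)\geq\frac{|U\cap A'|\,S(A',B')}{a}\geq\frac{\beta a^2\rho(A)}{12}\geq2a^2\rho(D)\geq\frac{2a\,S(A,B)}{|D|}\geq\frac{f(U)}{|D|}.
\]
This proves \eqref{eq:rooted}. Now let $U_t=\{i\in A:\phi(i,r)>t\}$. Since $\phi(i,k)\leq\phi(i,r)+\phi(k,r)$, the left side in the Proposition is at most $\int_0^\infty f(U_t)\,dt$. Since $|\phi(i,r)-\phi(k,r)|\leq\phi(i,k)$, we have $\int_0^\infty S(U_t,A\setminus U_t)\,dt\leq\sum_{\{i,k\}\subseteq A}S_{ik}\phi(i,k)$.
\end{pf}

\begin{theorem}[Balanced trees]\label{thm:lp} Let $X$ be $\beta$-balanced and $\gamma$-stable, with $\gamma\geq24/\beta$. Then $x$ is the unique minimizer of $\loss(S,\cdot)$ over ${\cal P}$, the (SS) problem returns $\epsilon=0$, and \eqref{eq:sharp} holds.
\end{theorem}
\begin{pf}
Let $y\in{\cal P}$. For each $l$, setting $\phi_l(i,k)=1-y_{ik|l}$ and $\phi_l(i,i)=0$ defines a pseudometric on the points other than $l$. Fix a cluster $D$ with children $A,B$, and let $i,k\in A$ and $j,l\in B$. If $i\neq k$, the constraints of ${\cal P}$ give
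\[
y_{ij|k}\leq y_{il|k}+\phi_k(j,l)\leq\phi_l(i,k)+\phi_k(j,l).
\]
By symmetry, the last expression also bounds $y_{ij|l}$ if $j\neq l$. Average the first bound over $l\in B$ and the second over $k\in A$, then apply Proposition \ref{prop:metric} to both children:
\begin{align*}
\won_D(y)&\leq\frac{|D|}{|A||B|}\sum_{i,k\in A}\ \sum_{j,l\in B}S_{ij}\bigl(\phi_l(i,k)+\phi_k(j,l)\bigr)\\
&\leq\frac{6|D|^2}{\gamma|A||B|}\Bigl[\,\sum_{l\in B}\sum_{\{i,k\}\subseteq A}S_{ik}\phi_l(i,k)+\sum_{k\in A}\sum_{\{j,l\}\subseteq B}S_{jl}\phi_k(j,l)\Bigr].
\end{align*}
The factor in front is at most $12/(\beta\gamma)\leq1/2$. Each triple displayed by $X$ occurs in the bracket of exactly one $D$, so the brackets sum to $\lost(y)$. Hence $\won(y)\leq\lost(y)/2$.

If $\loss(S,y)\leq\loss(S,X)$, then \eqref{eq:diff} forces $\lost(y)=0$. By Proposition \ref{prop:growth}(b), every cluster $A$ other than the root is connected by pairs of positive similarity. So $\phi_l$ vanishes on $A$ for all $l\notin A$, which means $y=x$.
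\end{pf}

\section{Guarantees for arbitrary trees}
\label{sec:general}
In this section $h=\lceil\sqrt{\log n}\rceil$ and $\gamma_n=2^{8h}$, so that $\gamma_n^h\geq n^8$. We work with families of disjoint sets of points, called {\em blocks}. A triple $PQ|R$ of blocks has {\em value} $S(P,Q)|R|$. A set of triples is {\em consistent} if some tree with the blocks as leaves displays all of them. Consistency can be decided in polynomial time \citep{aho}.

\begin{prop}\label{prop:block} Let $X$ be $\gamma_n$-stable, and let a cluster $D$ be partitioned into at most $2^h$ blocks that are clusters of $X$. Let $PQ|R$ be a triple of these blocks with value $v>0$, where $P$ and $Q$ lie in different children of $D$. Then $PQ|R$ is inconsistent with the set of triples of these blocks that are displayed by $X$ and have value at least $2^{5h}v$.
\end{prop}
\begin{pf}
Otherwise, rearrange the blocks inside $D$ so as to display all these triples, and leave the rest of $X$ unchanged. The new tree $Y$ has $\down(Y)\geq v$. It differs from $X$ only on triples of points from three different blocks. There are fewer than $2^{3h}$ triples of blocks, and those displayed by $X$ but not by $Y$ have value below $2^{5h}v$. Hence $\up(Y)\leq\lost(Y)\leq\gamma_nv$, contradicting \eqref{eq:stable}.
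\end{pf}

The {\em atoms} of a cluster $D$ are its descendants exactly $h$ levels below it, together with its leaves fewer than $h$ levels below it. They partition $D$ into at most $2^h$ blocks. The algorithm is as follows.
\begin{enumerate}
\item Start with each point as a block.
\item While there are at least three blocks, do the following. Starting with no triple accepted, scan all triples of blocks by decreasing value, and accept each one that is consistent with those already accepted. As soon as there are $P,Q$ such that $PQ|R$ has been accepted for every other block $R$, stop the scan and merge $P$ with $Q$.
\item Merge the last two blocks, and call the resulting tree $X$.
\item Check that $\rho(A)>\gamma_n\rho(D)$ whenever $A$ is a child of $D$ in $X$ and $|A|\geq2$.
\item Check that the conclusion of Proposition \ref{prop:block} holds for the atoms of each cluster $D$ of $X$, and each triple $PQ|R$ of the kind described there.
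\item[Output] The tree $X$ if all checks succeed, and ``no guarantee'' otherwise.
\end{enumerate}
A completed scan would accept all the triples of some tree, so step 2 always finds a pair. The running time is polynomial.

\begin{theorem}[Arbitrary trees]\label{thm:general} For any $S$, a tree $X$ that passes steps 4 and 5 is the unique minimizer of $\loss(S,\cdot)$ and satisfies \eqref{eq:sharp}. If $S$ has a $\gamma_n$-stable tree, the algorithm outputs it.
\end{theorem}
\begin{pf}
Suppose that $X$ passes the checks, and let $Y\neq X$. Call a cluster of $X$ {\em broken} if it is not a cluster of $Y$. If $C$ is a minimal broken cluster, its children are clusters of $Y$, and the smallest cluster of $Y$ containing both has a point outside $C$. Hence $\lost_C(Y)\geq\rho(C)$, which is positive by step 4. In particular $\lost(Y)>0$.

Fix a cluster $D$ with $|D|\geq2$. If one of its atoms is broken, that atom contains a minimal broken cluster $C$, lying $t\geq h$ levels below $D$. By step 4,
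\[
\won_D(Y)\leq n^3\rho(D)\leq n^3\gamma_n^{-t}\lost_C(Y).
\]
If no atom is broken, $Y$ induces a tree on the atoms. Then $\won_D(Y)$ is the total value of the triples $PQ|R$ of this tree that have $P,Q$ in different children of $D$. By step 5, for each such triple of value $v>0$, $Y$ fails to display some triple $P'Q'|R'$ of $X$ with value at least $2^{5h}v$. That value is counted in $\lost_C(Y)$, where $C$ is the smallest cluster of $X$ containing $P'\cup Q'$. As there are at most $2^{3h}$ triples,
\[
\won_D(Y)\leq2^{-2h}\sum_C\lost_C(Y),
\]
with the sum over clusters $C\subseteq D$ fewer than $h$ levels below $D$. Summing over $D$, each $\lost_C(Y)$ receives a coefficient of at most $h2^{-2h}+n^3\sum_{t\geq h}\gamma_n^{-t}\leq1/2$. So $\won(Y)\leq\lost(Y)/2$, and the first statement follows from \eqref{eq:diff}.

Now let $X$ be $\gamma_n$-stable. It passes the checks by Propositions \ref{prop:growth} and \ref{prop:block}. It remains to show that, if the current blocks are clusters of $X$, step 2 merges two siblings of $X$. Let $\sigma>0$ be the largest $S(P,Q)$ over pairs of sibling blocks. We claim, by induction along the scan, that a scanned triple of value at least $\sigma$ is accepted if and only if $X$ displays it.

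A triple displayed by $X$ is consistent with the earlier accepted ones, so it is accepted. Suppose that $PQ|R$ has value $v\geq\sigma$ and is not displayed by $X$. Let $D$ be the smallest cluster containing $P\cup Q$. Then $R\subseteq D$ and $v\leq n^3\rho(D)$. If $D$ contained more than $2^h$ blocks, there would be two sibling blocks whose union $C$ is at least $h$ levels below $D$. This would give $\sigma\geq\rho(C)>\gamma_n^h\rho(D)\geq v$, a contradiction. So Proposition \ref{prop:block} applies. The triples it names have value above $v$ and were already accepted, hence $PQ|R$ is rejected. This proves the claim.

For the sibling pair $P,Q$ that attains $\sigma$, all triples $PQ|R$ have value at least $\sigma$. The scan therefore stops while all accepted triples are displayed by $X$, and the blocks it merges are siblings.
\end{pf}

\section{Limits of efficient guarantees}
\label{sec:limits}
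\paragraph{Hypotheses and results}
The lower bounds are conditional on one of the following.

\begin{hyp}[Planted dense subgraph]\label{hyp:pds} Fix any $\xi\in(0,1/4]$. In the null model, each pair among $m$ vertices is adjacent independently with probability $p=m^{-1/4}$. In the planted model, each vertex first joins a set $H$ independently with probability $m^{\xi-1}$, and pairs inside $H$ use probability $m^{-\xi/2}$ instead of $p$. No randomized algorithm running in time $m^{O(\log m)}$ distinguishes the two models with error probability $o(1)$.
\end{hyp}
This is a quasi-polynomial time form of the log-density conjecture \citep{bhaskara,chlamtac}. For these parameters, \citet{dhawan} rule out polynomial tests of degree $m^{o(1)}$, and \citet{jones} prove Sum-of-Squares lower bounds at degree $m^{\Omega(1)}$.

\begin{hyp}[Almost-ETH, \citealp{manurangsi}]\label{hyp:eth} For no $\eta>0$ can 3SAT on $N$ variables be decided in time $O(2^{N^{1-\eta}})$.
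\end{hyp}

\begin{theorem}[Verifying a stable tree]\label{thm:cert} Given $S$ and a tree $X$ on $n$ points, consider the problem of distinguishing the cases
\begin{enumerate}
\item[(i)] $X$ is $\gamma(n)$-stable;
\item[(ii)] some tree $Y$ has $\loss(S,Y)<\loss(S,X)$ and $d_H(X,Y)\geq n^3/27$.
\end{enumerate}
Under Hypothesis \ref{hyp:pds}, there is a $c>0$ such that no polynomial time algorithm does so for $\gamma(n)=2^{c\sqrt{\log n}}$. Under Hypothesis \ref{hyp:eth}, the same holds for $\gamma(n)=2^{(\log n)^c}$, for every $0<c<1/5$.
\end{theorem}
In case (i) the true OI is $0$, while in case (ii) every valid OI is at least $n^3/27$. So the Theorem applies to the SS method with any tractable relaxation.

\begin{theorem}[Finding a stable tree]\label{thm:search} Assume Hypothesis \ref{hyp:pds}, even if only for polynomial time algorithms. For every constant $\gamma$, no polynomial time algorithm returns the optimal tree on all inputs that have a $\gamma$-stable tree.
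\end{theorem}

Both proofs use the three constructions below. From now on $\gamma\geq2$ is an integer and $\|S\|=\sum_{i<j}S_{ij}$.

\paragraph{Points with masses}
We allow point $i$ to have a mass $\mu_i>0$, and let $u_X(i,j)$ be the mass of the smallest cluster containing $i,j$. Criterion \eqref{eq:stable} remains valid, and scaling all masses by a common factor preserves stability. The loss equals a constant minus the {\em revenue} $\sum S_{ij}\mu_l$, where the sum is over the displayed triples $ij|l$.

Similarities between the leaves of a tree are {\em graded with strength $\theta$} if two leaves whose lowest common ancestor has depth $t\geq0$ have similarity $\theta(2\gamma)^t$. If that tree displays $ij|l$, then every perturbation satisfies
\begin{equation}\label{eq:graded}
S'_{ij}\geq\max(S'_{il},S'_{jl})+\theta.
\end{equation}

\begin{prop}\label{prop:mass} Take an instance with integer masses summing to $n$. Replace each point $i$ by $\mu_i$ copies of unit mass, and fix a tree $T_i$ on them. For a tree $Y$, let $\widehat Y$ be obtained by substituting $T_i$ for each leaf $i$. In time polynomial in $n$ and the input size, one can define similarities on the copies such that the losses of $\widehat Y$ and $Y$ differ by a constant, and $\widehat X$ is $\gamma$-stable whenever $X$ is.
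\end{prop}
\begin{pf}
One copy of each point keeps the old similarities. Add new similarities on each $T_i$, graded with strength $\theta>\gamma n\|S\|$. Fix any perturbation. The new similarities contribute equally to all trees of the form $\widehat Y$, and the old ones contribute the loss of $Y$.

By \eqref{eq:graded}, $\widehat X$ maximizes the revenue from the new similarities on every triple. It does so by a margin of at least $\theta$ on triples that contain two copies of one point. A tree not of the form $\widehat Y$ differs from $\widehat X$ on such a triple. Its revenue from the old similarities is less than $\theta$, so it is strictly worse than $\widehat X$.
\end{pf}

\paragraph{Racks}
A {\em rack} of height $\ell\geq1$ and {\em tie} $\tau>0$ has $N=2^\ell$ {\em anchors}, each of mass $K=(2\gamma)^{7\ell}$. They are the leaves of a complete binary tree, and their similarities are graded with strength $\theta=4\gamma N^3\tau$. The {\em span} of two anchors is the number of anchors below their lowest common ancestor. Each anchor has at most one {\em guest}, a point of mass at most 1 with similarity $\tau$ to it. Guests may be similar to each other, subject to one condition. For each guest and each $s$, its total similarity to the guests whose anchors have span $s$ with its own is at most $\tau/(32\gamma)$. All other similarities are zero.

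\begin{prop}\label{prop:rack} In a rack, the tree $X$ obtained from the anchor tree by making each guest the sibling of its anchor is $\gamma$-stable.
\end{prop}
\begin{pf}
The similarities between anchors sum to at most $N^2\theta(2\gamma)^{\ell-1}/2$, and the others to at most $N^2\tau$. Since $N\leq(2\gamma)^{\ell/2}$, we get $\|S\|\leq2N^5(2\gamma)^\ell\tau<\tau K/(8\gamma)$.

Under any perturbation, the triples that contain a guest give any tree a revenue of at most
\[
\gamma\cdot\tfrac12N^2\theta(2\gamma)^{\ell-1}\cdot N+\gamma\cdot N^2\tau\cdot2NK<\theta K.
\]
So by \eqref{eq:graded}, a tree that differs from $X$ on a triple of anchors is always strictly worse than $X$. It remains to check \eqref{eq:stable} for trees $Y\neq X$ that agree with $X$ on the anchors.

For a guest $g$, let $s_g$ be the number of anchors in the smallest cluster of $Y$ containing $g$ and its anchor. Call $g$ {\em displaced} if $s_g\geq2$, and let $\Sigma$ be the sum of $s_g$ over displaced guests. If no guest is displaced then $Y=X$, so $\Sigma>0$. The ties of the displaced guests give
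\[
\up(Y)\geq\tau\sum_{g:\,s_g\geq2}(s_gK-K-1)\geq\tau K\Sigma/4.
\]
Ties do not contribute to $\down(Y)$. Take two anchors of span $s$, and let $E$ be the smallest cluster of $Y$ containing them. It contains the same $s$ anchors as in $X$, and all their guests that are not displaced. So $u$ falls by at most $\Sigma$ for this pair. The same holds for their guests $g,g'$ if $s_g,s_{g'}<s$, because then $g$ and $g'$ lie in different children of $E$. If instead $s_g\geq s$, say, then $u(g,g')$ falls by at most $2sK$, and we charge this to $g$. Spans are powers of two, so $g$ is charged at most $4s_gK\cdot\tau/(32\gamma)$ in all. Therefore
\[
\down(Y)\leq\Sigma\,\|S\|+\tau K\Sigma/(8\gamma)<\tau K\Sigma/(4\gamma).
\]
\end{pf}

\paragraph{A heavy core}
Let $U$ be a set of points with masses $\mu_i$ of total $\mu(U)$, similarities $S$, and further numbers $\omega_i\geq0$ called {\em pulls}. Add a {\em core} point $z$ of mass $Z=\lfloor2\gamma\mu(U)\|S\|\rfloor+1$, with similarity $Z\omega_i$ to each $i\in U$. Here $\|S\|$ counts only pairs in $U$.

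In a tree $Y$, the subtrees that hang off the path from the root to $z$ form an ordered partition $\pi(Y)$ of $U$, listed from the root down. In an ordered partition $\pi$, define the {\em score} of a pair $\{i,j\}$ to be
\[
S_{ij}\ \text{ if $i,j$ are in the same part},\qquad\mu_i\omega_j\ \text{ if the part of $i$ precedes that of $j$}.
\]
The revenue of $Y$ on $\{i,j,z\}$ is $Z$ times this score. If $F(\pi)$ is the total score, then
\begin{equation}\label{eq:core}
0\leq(\text{revenue of }Y)-ZF(\pi(Y))\leq\mu(U)\|S\|.
\end{equation}
Fix an ordered partition $\pi^*$. For another $\pi$, consider the pairs whose relative position (together, or which one comes first) differs in $\pi$ and $\pi^*$. Let $L(\pi)$ be their total score in $\pi^*$, which $\pi$ {\em loses}, and $W(\pi)$ their total score in $\pi$, which $\pi$ {\em wins}.

\begin{prop}\label{prop:core} Suppose that $L(\pi)\geq1$ and $L(\pi)\geq2\gamma W(\pi)$ for all $\pi\neq\pi^*$. Suppose also that each part of $\pi^*$, taken alone, has a $\gamma$-stable tree. Then the tree $X$ with $\pi(X)=\pi^*$ and these subtrees is $\gamma$-stable.
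\end{prop}
\begin{pf}
Fix a perturbation and a tree $Y\neq X$. If $\pi(Y)\neq\pi^*$, the revenue of $X$ exceeds that of $Y$ by at least $Z(L-\gamma W)-\gamma\mu(U)\|S\|\geq Z/2-\gamma\mu(U)\|S\|>0$. If $\pi(Y)=\pi^*$, then $u_X$ and $u_Y$ differ only inside parts, where stability is assumed.
\end{pf}

\paragraph{Hiding a dense subgraph}
For vertex sets $I,J$ of a graph, let $e(I,J)$ be the number of adjacent ordered pairs in $I\times J$.

\begin{prop}\label{prop:reduction} Let $G$ be a graph with $m$ vertices and at least one edge, and let $8\leq d\leq k\leq m$ be integers. In time $\gamma^{O(\log m)}$ one can construct similarities and a tree on $n=\gamma^{O(\log m)}$ points of unit mass, with the following properties.
\begin{enumerate}
\item[(a)] The tree is $\gamma$-stable if
\begin{equation}\label{eq:sparse}
e(I,J)\leq\frac{d}{64\gamma}\Bigl(|I|+|J|+\frac{|I||J|}{k}\Bigr)\quad\text{for all }I,J.
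\end{equation}
\item[(b)] Case (ii) of Theorem \ref{thm:cert} holds if $e(H,H)\geq d|H|$ for some $H$ with $1\leq|H|\leq k$.
\end{enumerate}
\end{prop}
\begin{pf}
Set $\ell=\lceil\log m\rceil$, $K=(2\gamma)^{7\ell}$, $M=32\gamma(4mK)^2$, $\alpha=d/8$ and $q=d/(4k)$. Then $\alpha\geq1$, $q\leq1$ and $qK\geq8\gamma$. Take two racks of height $\ell$ and tie $\alpha$.
\begin{itemize}
\item The {\em upper} rack has, for each vertex $v$, a guest $a_v$ of mass 1 with anchor $\bar a_v$. All its pulls are zero.
\item The {\em lower} rack is a copy with guests $b_v$ and anchors $\bar b_v$, and with all masses divided by $M$. Its guests have pull $q$ and its anchors have pull $qK$.
\end{itemize}
The only similarities between guests are $S_{a_vb_w}=1$ for adjacent $v,w$. Add a core, let $\pi^*=(\text{upper rack},\text{lower rack})$, and let $X$ be the tree with $\pi(X)=\pi^*$ and the subtrees of Proposition \ref{prop:rack}. In $\pi^*$, the pair $\{a_v,b_w\}$ scores $q$, while $\{\bar a_v,b_w\}$ and $\{a_v,\bar b_w\}$ each score $qK$.

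Assume \eqref{eq:sparse}, and let $\pi\neq\pi^*$. If $\pi$ splits a rack, it separates a pair of similarity at least 1. Otherwise it changes the position of the pairs $\{\bar a_v,b_w\}$. In both cases $L\geq1$. Say that a guest is {\em at home} if it shares its part of $\pi$ with its anchor. The scores won by $\pi$ are of three kinds.
\begin{enumerate}
\item Scores $\mu_i\omega_j$ with $i,j$ in the lower rack. This rack has mass at most $4mK/M$ and total pull at most $4mK$, so they sum to at most $1/(32\gamma)$.
\item Scores $S_{a_vb_w}=1$ where $a_v$ or $b_w$ is at home. For each of them, the pair $\{\bar a_v,b_w\}$ or the pair $\{a_v,\bar b_w\}$ loses $qK\geq8\gamma$.
\item Scores $S_{a_vb_w}=1$ where neither guest is at home. In one part of $\pi$, let $I$ and $J$ index the upper and lower guests that are not at home. They win $e(I,J)$. Their ties and the pairs between them lose $\alpha(|I|+|J|)+q|I||J|$, which is at least $8\gamma e(I,J)$ by \eqref{eq:sparse}.
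\end{enumerate}
Within a kind no lost score is used twice, so each kind sums to at most $L/(8\gamma)$. By Proposition \ref{prop:core}, $X$ is $\gamma$-stable.

Assume instead that $H$ is as in (b). Move the guests $a_v,b_v$ with $v\in H$ into a new part between the two racks. This wins at least $d|H|$ and loses $2\alpha|H|+q|H|^2\leq d|H|/2$. So $F$ grows by at least 4, and by \eqref{eq:core} some tree $Y$ has loss at least $3Z$ below that of $X$.

Multiply all masses by $M$. They become integers, with total $n_0=\gamma^{O(\log m)}$. Add two points $z_1,z_2$ of mass $n_0$ each, with similarity $1/n_0$ to each other and none to the old points. Let $X'=(X,(z_1,z_2))$.

In case (a), fix a perturbation and any tree on all the points. The loss of the pair $z_1,z_2$ is smallest exactly when they are siblings. Deleting $z_1,z_2$ does not increase the loss of the old pairs. It strictly decreases it unless the old points form a cluster, since they are connected by positive similarities. Hence $X'$ is $\gamma$-stable.

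In case (b), let $Y'=((Y,z_1),z_2)$. The pair $z_1,z_2$ costs only 1 more in $Y'$ than in $X'$, so $Y'$ has smaller loss than $X'$.

Finally, apply Proposition \ref{prop:mass}, with $n=3n_0$, and output $\widehat{X'}$. For the $n_0^2$ pairs formed by a copy of $z_1$ and a copy of $z_2$, the values of $u$ in $\widehat{X'}$ and $\widehat{Y'}$ differ by $n_0$. So these trees are at distance at least $n^3/27$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:cert}]
We use the following Chernoff bound: a sum of independent indicators is at least $t$ with probability at most $2^{-t}$, if $t$ is at least six times its mean. Apply it to the number of edges between $I$ and $J$, with $t=6p|I||J|+3(|I|+|J|)\log m$. By a union bound, with probability $1-o(1)$ the null model satisfies
\begin{equation}\label{eq:random}
e(I,J)\leq12p|I||J|+6(|I|+|J|)\log m\quad\text{for all }I,J.
\end{equation}
Take $\xi=1/4$, $k=\lceil2m^{1/4}\rceil$, $d=\lfloor m^{1/8}/2\rfloor$ and $\gamma=\lfloor m^{1/10}\rfloor$. For large $m$, \eqref{eq:random} implies \eqref{eq:sparse}. In the planted model, with probability $1-o(1)$, $|H|\leq k$ and $H$ induces average degree at least $d$. Proposition \ref{prop:reduction} gives $\log n=O(\log^2m)$. Hence $\gamma\geq2^{c\sqrt{\log n}}$ for an absolute constant $c>0$, and time polynomial in $n$ is $m^{O(\log m)}$. This proves the first statement.

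For the second we use two facts from \citet[Section 2.2 and Theorem 7]{manurangsi}; the first rests on the PCP of \citet{dinur}.
\begin{itemize}
\item Consider 3SAT formulas on $N$ variables, each variable occurring a bounded number of times. Under Hypothesis \ref{hyp:eth}, for no $\eta>0$ can one distinguish in time $O(2^{N^{1-\eta}})$ the satisfiable ones from those in which every assignment violates a certain constant fraction of the clauses.
\item There is a constant $c_0>0$ such that, for each integer $r\in[N^{3/4}/c_0,N/2]$, such a formula yields an explicit graph with $m=2^r\binom Nr$ vertices and the following property, where $k=\binom Nr$. In the first case the graph has a $k$-clique. In the second, any $k$ vertices span at most $\zeta\binom k2$ edges, where $\zeta=2^{-c_0r^4/N^3}$.
\end{itemize}
Set $d=k-1$ and $\gamma=\lfloor1/(1024\sqrt\zeta)\rfloor$. A $k$-clique satisfies Proposition \ref{prop:reduction}(b), and a graph with no edges is recognized directly. In the second case, by averaging, any set of at most $2k$ vertices spans at most $2\zeta k^2$ edges. Cutting $I$ and $J$ into pieces of size at most $k$ gives $e(I,J)\leq4\zeta(|I|+k)(|J|+k)$. Use this bound if $|I|+|J|\geq k\sqrt\zeta$, and the bound $e(I,J)\leq|I||J|$ otherwise. Either way,
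\[
e(I,J)\leq8k\sqrt\zeta\,\bigl(|I|+|J|+|I||J|/k\bigr),
\]
which implies \eqref{eq:sparse}. Now let $r=\lceil N^s\rceil$ with $3/4<s<4/5$. Then $\log\gamma=\Theta(N^{4s-3})$ and $\log n=O(N^{5s-3}\log N)$. So time polynomial in $n$ is $O(2^{N^{1-\eta}})$ for some $\eta>0$. The ratio $(4s-3)/(5s-3)$ tends to $1/5$ as $s\to4/5$, which completes the proof.
\end{pf}

\paragraph{Making the hidden tree stable}
In Proposition \ref{prop:reduction}(b), the better tree need not be stable. To prove Theorem \ref{thm:search} we give the planted guests a third rack to sit in. Their similarities are spread evenly over many spans of that rack. Each span then carries little compared with a tie, as Proposition \ref{prop:rack} requires, while all spans together carry enough to keep the guests away from home.

\medskip
\begin{pf}[Proof of Theorem \ref{thm:search}]
Let $\xi<1/4$ be a positive constant to be chosen, let $k=m^\xi$, and set
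\begin{gather*}
d=\lceil\sqrt k\,\rceil,\qquad\tau=64\gamma d,\qquad\alpha=16\gamma\tau,\qquad\lambda=2^{16}\gamma^3,\\
\ell'=\lceil3\log k\rceil,\qquad N'=2^{\ell'},\qquad K'=(2\gamma)^{7\ell'},\qquad q=1/(128\gamma N'^2K').
\end{gather*}
Since $q=m^{-O(\xi\log\gamma)}$, we can fix $\xi$ so that $q\geq m^{-1/8}$ for large $m$. Build the upper and lower racks as in Proposition \ref{prop:reduction}, with the same $\ell,K,M$ and the new $\alpha,q$. For large $m$ we have $\ell'>\lambda$ and $qK\geq16\gamma\max(\tau,2^\lambda)$.

Add the anchors of a third rack, of height $\ell'$ and tie $\tau$. Call them {\em seats}, and give each of them pull $q$. Each of the $2m$ guests picks a seat uniformly and independently, and gets similarity $\tau$ to it. For adjacent $v,w$, set $S_{a_vb_w}=2^{t+1}$ if the lowest common ancestor of the two seats has depth $t<\lambda$. All other pairs of guests have similarity zero. Add a core, multiply all masses by $M$, and apply Proposition \ref{prop:mass}. For constant $\gamma$ the result has size polynomial in $m$. We analyze the instance before these last two steps.

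Let $G$ come from the planted model, and call $a_v,b_v$ {\em chosen} if $v\in H$. The following hold with probability $1-o(1)$.
\begin{itemize}
\item $|H|=(1+o(1))k$ and $e(H,H)\geq d|H|/2$. The chosen guests have distinct seats, since $N'\geq k^3$.
\item For each chosen guest and each $t<\lambda$, its total similarity to chosen guests at depth $t$ lies in $[d/2,2d]$. Indeed, given $H$ and its own seat, this is $2^{t+1}$ times a binomial variable with parameters $|H|-1$ and $k^{-1/2}2^{-t-1}$.
\item Each vertex outside $H$ has at most $2\log m$ neighbors in $H$, since $pk\to0$. Also, \eqref{eq:random} holds for all $I,J$ disjoint from $H$.
\end{itemize}
Let $C$ consist of the seats and the chosen guests, and let
\[
\pi^*=(\text{upper rack}\setminus C,\ \ C,\ \ \text{lower rack}\setminus C).
\]
Since $2d=\tau/(32\gamma)$, each of the three parts is a rack, up to a scaling of its masses. We verify the remaining conditions of Proposition \ref{prop:core}.

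Let $\pi\neq\pi^*$. If $\pi$ splits one of the three parts, it separates a pair of similarity at least 1. Otherwise it changes the position of a seat relative to an upper or a lower anchor, and such a pair scores at least $qK$ in $\pi^*$. So $L\geq1$. As before, $a_v$ is at home if it shares a part with $\bar a_v$, and likewise for $b_v$. The pairs $\{\bar a_v,b_w\}$ and $\{a_v,\bar b_w\}$ still score $qK$ in $\pi^*$. The scores won by $\pi$ are of five kinds.
\begin{enumerate}
\item Scores $\mu_i\omega_j$. Either $i$ is a lower guest or a lower anchor, or else $i,j\in C$. The former sum to at most $(4mK)^2/M=1/(32\gamma)$. The latter sum to at most $2N'K'\cdot2N'q=1/(32\gamma)$.
\item A chosen guest $g$ is at home, and wins $\alpha$. Consider any chosen $g'$ with $S_{gg'}>0$. Either $g'$ is in another part, and $S_{gg'}$ is lost, or $g'$ is with the anchor of $g$, and $qK\geq S_{gg'}$ is lost. This assigns to $g$ lost scores of total at least $\lambda d/2$, and each lost score is assigned at most twice. So this kind sums to at most $4\alpha L/(\lambda d)=L/(16\gamma)$.
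\item An unchosen guest is with its seat, and wins $\tau$. If it is not at home, its tie $\alpha=16\gamma\tau$ is lost. If it is at home, the pair formed by its anchor and its seat loses at least $qK\geq16\gamma\tau$.
\item Guests $a_v,b_w$, not both chosen, are together, and one of them is at home. They win at most $2^\lambda$, while $\{\bar a_v,b_w\}$ or $\{a_v,\bar b_w\}$ loses $qK\geq16\gamma2^\lambda$.
\item Guests $a_v,b_w$, not both chosen, are together, and neither is at home. In one part of $\pi$, let $I$ and $J$ index the unchosen upper and lower guests that are not at home. The scores of this kind in that part sum to at most $2^\lambda\bigl(12p|I||J|+8(|I|+|J|)\log m\bigr)$. The ties of these guests and the pairs between them lose $\alpha(|I|+|J|)+q|I||J|$. For large $m$ this is at least $16\gamma$ times as much, because $q/p\to\infty$ and $\alpha/\log m\to\infty$.
\end{enumerate}
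Each kind sums to at most $L/(16\gamma)$, so $2\gamma W\leq L$. By Propositions \ref{prop:mass}--\ref{prop:core}, the final instance has a $\gamma$-stable tree, and $H$ can be read from the second part of its ordered partition.

Suppose that a polynomial time algorithm finds $\gamma$-stable trees. Given $G$, run it on the instance above, within its time bound, and try to read a set $H'$ from its output in this way. Answer ``planted'' if and only if this succeeds, $1\leq|H'|\leq2k$, and $e(H',H')\geq d|H'|/2$. In the planted model the answer is correct with probability $1-o(1)$. In the null model, with probability $1-o(1)$ no such $H'$ exists, by \eqref{eq:random}. This contradicts Hypothesis \ref{hyp:pds}.
\end{pf}

\section{Conclusion}
Whether a stable hierarchical clustering can be verified from the data depends on its shape. For balanced trees, the SS method over triples gives an exact guarantee at constant stability. For arbitrary trees, stability $2^{\Theta(\sqrt{\log n})}$ is sufficient and, under Hypothesis \ref{hyp:pds}, necessary for any efficient guarantee.

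Two questions remain. The first is whether the exponent $1/2$ can be obtained from a worst-case assumption, where Theorem \ref{thm:cert} gives only exponents below $1/5$. The second is how much stability is needed to find the optimal tree without a certificate. Theorems \ref{thm:general} and \ref{thm:search} place it above every constant and at most at $2^{O(\sqrt{\log n})}$.

\end{document}
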